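# Nonlinear approximation with wavelets and sinusoids. Beyond the sparsity classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best $m$-term approximation in $L^2(\mathbb R)$ from the union of a smooth wavelet basis and a local Fourier basis with smooth windows. The sparsity class of this dictionary is the sum of a Besov space and a modulation space. We prove that, at rates $0<\alpha\le1/2$, the approximation class exceeds this sum by a power. There is an absolute constant $\kappa>1$ such that some functions are approximated at rate $\kappa\alpha$ by the union, but cannot be split into two parts approximated at rate $\alpha$ by the separate bases. The reason is that a smooth chirp $we^{i\lambda\phi}$ with $\phi''\ne0$ can be approximated within $O(\lambda^{-A})$ by $\lambda^{1-\delta}$ atoms, for every $A$ and some $\delta=\delta(A)>0$. It follows that the Bernstein inequality matching the Jackson inequality fails for this dictionary in the same range, and fails for multiscale Gabor dictionaries at $\alpha=1/2$. Moreover, the sparsity classes of the union are not an interpolation family.

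*Key Words:* Redundant dictionaries, nonlinear $m$-term approximation, Bernstein inequality, wavelets, local Fourier bases, chirps, superoscillation

## INTRODUCTION

Let $\mathcal B_1$ be a wavelet basis and $\mathcal B_2$ a local Fourier basis of $L^2(\mathbb R)$. Their union $\mathcal D$ is the standard example of a redundant **dictionary**, in which one basis represents transients and the other represents tonal components [DT02]. If $f_1$ and $f_2$ have $m$-term approximation errors $\mathcal O(m^{-\alpha})$ in $\mathcal B_1$ and $\mathcal B_2$ respectively, then $f_1+f_2$ has the same rate in $\mathcal D$. We ask whether every function with this rate in $\mathcal D$ arises in that way.

The question comes from the work of Gribonval and Nielsen [GN02]. They identified such sums with a sparsity class of $\mathcal D$, proved the corresponding Jackson embedding, and discussed the Bernstein embedding that would turn it into a characterization. We show that the answer is negative for $0<\alpha\le1/2$, even if a fixed power of the rate is given up. For instance, if $0<a<1/2$, the sweep

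$$f_a(x)=\frac{\cos(\cosh x)}{(\cosh x)^a}\tag{1}$$

admits no splitting with a rate better than $a$. Yet its rate in $\mathcal D$ is at least $\kappa a$, where $\kappa>1$ is an absolute constant.

In Section 1 we define the classes and the dictionaries, state the results, and compare them with earlier work. Section 2 treats the union of the Haar and Walsh systems, where an elementary argument is available. Section 3 contains the main construction, which shows that quadratic phases on certain lattices agree with sparse exponential sums outside a small set. In Section 4 we deduce a direct estimate for chirps, and in Section 5 we disprove the inverse estimates. The conclusion lists what remains open, and an appendix checks our hypotheses for classical dictionaries.

## 1. APPROXIMATION CLASSES AND HYBRID DICTIONARIES

We write $e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(x)e(-\langle x,\xi\rangle)\,dx$. The spectrum of $f$ is the support of $\hat f$. The $L^2$ norm is $\|\cdot\|$, and $\mathcal S$ is the Schwartz space. We fix a nonnegative $\beta\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\beta(x-j)=1$.

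### 1.1. Approximation and sparsity classes

A dictionary $\mathcal D$ is a countable family of unit vectors. Let $\Sigma_m(\mathcal D)$ be the set of combinations of at most $m$ of them, and $\sigma_m(f,\mathcal D)$ the distance from $f$ to $\Sigma_m(\mathcal D)$. The **approximation class** $\mathcal A_q^\alpha(\mathcal D)$ consists of those $f$ for which $\{\sigma_m(f,\mathcal D)\}_m$ lies in the Lorentz space $\ell_q^{1/\alpha}$.

The **sparsity class** $\mathcal K_q^\tau(\mathcal D)$ consists of the $L^2$ limits of finite sums $\sum c_kg_k$, $g_k\in\mathcal D$, whose coefficients stay bounded in $\ell^\tau_q$. The infimum of the possible bounds is $|f|_{\mathcal K^\tau_q}$. We abbreviate

$$\mathcal K^\tau=\mathcal K^\tau_\tau,\qquad \tau(\alpha)=(\alpha+1/2)^{-1}.$$

For $\tau\le1$, the quantity $|\cdot|^\tau_{\mathcal K^\tau}$ is subadditive on series that converge in $L^2$. We call $\mathcal D$ **hilbertian** if $\sum_{g\in\mathcal D}|\langle f,g\rangle|^2\le C\|f\|^2$ for all $f$.

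We use the following facts from [GN02, Theorems 1.1, 2.1, 3.2, Corollary 3.1, Proposition 3.2 and the appendix]. For any dictionary and $\tau<1$,

$$\sigma_m(f,\mathcal D)\le Cm^{1-1/\tau}|f|_{\mathcal K^\tau}.\tag{2}$$

If $\mathcal D$ is hilbertian, the Jackson embedding $\mathcal K_q^{\tau(\alpha)}(\mathcal D)\hookrightarrow\mathcal A_q^\alpha(\mathcal D)$ holds. For two orthonormal bases,

$$\mathcal K_q^{\tau(\alpha)}(\mathcal B_1\cup\mathcal B_2)=\mathcal A_q^\alpha(\mathcal B_1)+\mathcal A_q^\alpha(\mathcal B_2).\tag{3}$$

The spaces $\mathcal A^\alpha_q(\mathcal D)$ and $\mathcal K^1(\mathcal D)$ are complete and continuously embedded in $L^2$. So is $\mathcal K_q^\tau(\mathcal D)$ when $\tau<2$ and $\mathcal D$ is hilbertian. By the closed graph theorem, an inclusion $\mathcal A_q^r(\mathcal D)\subset Y$ into any such space $Y$ implies the **Bernstein inequality**

$$|f|_Y\le Cm^r\|f\|,\qquad f\in\Sigma_m(\mathcal D).\tag{4}$$

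Two simple lemmas will serve for all our upper and lower bounds.

**LEMMA 1.1.** *Let $A>0$, $0<\delta<1/2$, $\tau\le\delta/(A+1)$ and $\lambda\ge1$. If $\|f-g\|\le C\lambda^{-A}$ and $|g|_{\mathcal K^\tau}^\tau\le C\lambda^{1-2\delta}$, then $\sigma_m(f,\mathcal D)\le C'\lambda^{-A}$ for $m\ge\lambda^{1-\delta}$.*

*Proof.* By (2), $\sigma_m(g,\mathcal D)$ is at most a constant times $\lambda^{(1-\delta)(1-1/\tau)+(1-2\delta)/\tau}\le\lambda^{1-\delta/\tau}\le\lambda^{-A}$. □

**LEMMA 1.2.** *Suppose $\|h\|\le2$ and $|\langle h,g\rangle|\le\epsilon$ for all $g\in\mathcal D$. Then $|\langle f,h\rangle|\le\epsilon|f|_{\mathcal K^1}$. If $\mathcal D$ is hilbertian and $0<\gamma<\min(\alpha,1/2)$, then also*

$$|\langle f,h\rangle|\le C\epsilon^{2\gamma}|f|_{\mathcal K_q^{\tau(\alpha)}}.$$

*Proof.* The first claim is immediate. For the second, let $p=\tau(\gamma)\in(1,2)$. The sequence $\{\langle h,g\rangle\}_g$ is bounded by $C$ in $\ell^2$ and by $\epsilon$ in $\ell^\infty$, hence by $C\epsilon^{2\gamma}$ in $\ell^{p'}$. Now use Hölder's inequality and $\ell_q^{\tau(\alpha)}\hookrightarrow\ell^p$. □

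### 1.2. Hybrid dictionaries

For a profile $\varphi$, put

$$\varphi_{s,u,\xi}(x)=s^{-1/2}\varphi\Big(\frac{x-u}s\Big)e(\xi x).$$

We call $\varphi_{s,u,0}$ with $0<s\le1$ a **transient**, and $\varphi_{1,u,\xi}$ a **tonal**.

**DEFINITION 1.1.** A dictionary $\mathcal D$ is **hybrid** if, for every $\tau>0$ and every bounded subset of $\mathcal S$, the transients and tonals with profiles in that subset form a bounded set in $\mathcal K^\tau(\mathcal D)$.

It is a **time-frequency dictionary** if each of its elements is a sum of at most two functions $\varphi_{s,u,\xi}$ with

$$|\varphi(x)|+|\varphi'(x)|\le C(1+|x|)^{-2}.\tag{5}$$

Here $C$ is fixed, while $s>0$, $u$ and $\xi$ are arbitrary.

The following examples have both properties (see the appendix).

**EXAMPLE 1.1.** Let $\mathcal B_1$ be an orthonormal basis of Meyer wavelets at the scales $2^{-j}$, $j\ge0$, completed by the translates of the scaling function. Let $\mathcal B_2$ be an orthonormal local Fourier basis with uniformly $C^\infty$ windows whose sizes are bounded above and below. The union $\mathcal B_1\cup\mathcal B_2$ is hilbertian. For $q=\tau=\tau(\alpha)$, the space (3) is the sum $B^\alpha_{\tau,\tau}+M_\tau$ of a Besov space and a modulation space [Mey92, GS00].

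**EXAMPLE 1.2.** Take a Gabor frame whose window and dual window lie in $\mathcal S$, and form the union of all its dyadic dilates. This is a multiscale Gabor dictionary of the kind used for matching pursuit [MZ93].

### 1.3. Statement of the results

The first result is a direct estimate.

**THEOREM 1.1.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal D$ be hybrid, $A\ge1$ and $\delta=c/\log(A+1)$. Let $w\in C_c^\infty(\mathbb R)$, and let $\phi$ be a real $C^\infty$ function such that $\phi''$ has no zero on a compact interval containing the support of $w$. Then*

$$\sigma_m(we^{i\lambda\phi},\mathcal D)\le C\lambda^{-A},\qquad\lambda\ge1,\quad m\ge\lambda^{1-\delta},$$

*with $C$ independent of $\lambda$ and $m$.*

In Example 1.1, if $\phi'$ has no zero on the interval either, any approximation with bounded coefficients in $\ell^2$ needs on the order of $\lambda$ terms (Remark 5.1). The saving therefore comes from cancellation between large wavelet and Fourier coefficients. The next two results describe its effect on the approximation classes.

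**THEOREM 1.2.** *There are absolute constants $\kappa>1$ and $\alpha_0>1/2$ such that the following hold for every hybrid dictionary $\mathcal D$ and all $0<q,q'\le\infty$.*

*(i) For every time-frequency dictionary $\mathcal G$, we have $\mathcal A_q^{\kappa/2}(\mathcal D)\not\subset\mathcal K^1(\mathcal G)$.*

*(ii) If $\mathcal D$ is a hilbertian time-frequency dictionary, then*

$$\mathcal A_q^{\kappa\alpha}(\mathcal D)\not\subset\mathcal K_{q'}^{\tau(\alpha)}(\mathcal D),\qquad0<\alpha\le1/2.$$

*(iii) Under the assumption of (ii), if $\alpha\ge\alpha_0$ and $0<\gamma\le1/2$, then the interpolation space $(L^2,\mathcal K^{\tau(\alpha)}(\mathcal D))_{\gamma/\alpha,q}$ does not embed in $\mathcal K_{q'}^{\tau(\gamma)}(\mathcal D)$.*

**THEOREM 1.3.** *There is an absolute constant $\kappa>1$ such that, for the bases of Example 1.1 and $0<a<1/2$, the function (1) satisfies*

$$\sigma_m(f_a,\mathcal B_1\cup\mathcal B_2)=\mathcal O(m^{-\kappa a}),$$

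*while $f_a\notin\mathcal A_\infty^\alpha(\mathcal B_1)+\mathcal A_\infty^\alpha(\mathcal B_2)$ for every $\alpha>a$.*

Parts (ii) and (iii) of Theorem 1.2 show that the embeddings (54) and (57) of [GN02], with the exponents of the Jackson embedding, are false for wavelets and local Fourier bases. Part (i) shows that enlarging the dictionary on the sparsity side by further time-frequency atoms does not repair the inverse estimate. In particular, Maurey's embedding $\mathcal K^1(\mathcal D)\subset\mathcal A_\infty^{1/2}(\mathcal D)$ has no converse for multiscale Gabor dictionaries, even with a small loss in the exponent.

### 1.4. Earlier work

For blockwise incoherent dictionaries, such as the union of the Haar and Walsh systems, Gribonval and Nielsen [GN06] proved (4) for $Y=\mathcal K^{\tau(\alpha)}$ with $r=2\alpha$. That exponent is sharp over the whole class, which contains highly redundant dictionaries. The matching exponent $r=\alpha$ holds under a restricted isometry assumption [GN13]. We know of no published work that decides whether $r=\alpha$ is possible for wavelets and local Fourier bases. A recent counterexample to a different Bernstein inequality, for translates and dilates of kernels in dimension at least two, uses coalescing atoms [Fai26]. That mechanism is not available in a union of two orthonormal bases.

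We borrow an idea from matrix rigidity. Alman and Williams [AW17] interpolate a function of a concentrated statistic by a polynomial, and correct the rare exceptional values by hand. Dvir and Liu [DL20] developed this for Fourier and circulant matrices, and Malykhin [Mal22] brought it into approximation theory. The power savings in [AW17, DL20] concern products of small groups. For cyclic groups, [DL20] gives exact matrix decompositions whose saving in rank is smaller than any power.

We need a power saving on the line, at high precision. To obtain it we embed the integers in a torus of large dimension and use a squared distance as the statistic, in the spirit of Behrend's construction [Beh46]. Polynomial interpolation is replaced by band-limited functions that superoscillate [Ber94].

## 2. A MODEL CASE: HAAR AND WALSH

Let $H=\frac14\log_24+\frac34\log_2\frac43=0.811\ldots$, so that $1/H>1.23$. The following proposition is an application of the interpolation argument of [AW17, DL20].

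**PROPOSITION 2.1.** *Let $\mathcal D$ be the union of the Haar and Walsh bases of $L^2[0,1)$. If $0<\alpha\le1/2$ and $0<r<\alpha/H$, then $\mathcal A_q^r(\mathcal D)\not\subset\mathcal K_{q'}^{\tau(\alpha)}(\mathcal D)$ for all $q,q'$.*

*Proof.* Let $n=4j$ and $N=2^n$. The $N$ Haar functions of level $n$ span the same space as $N$ of the Walsh functions. Identify this space with $L^2(\{0,1\}^n)$, so that the Haar functions become normalized point masses and the Walsh functions become characters. Put $F(x)=i^{|x|}$, where $|x|$ is the number of ones in $x$. Then $\|F\|=1$ and $|\langle F,g\rangle|\le N^{-1/2}$ for all $g\in\mathcal D$.

Choose polynomials $p_0$ and $p_1$ of degree at most $j$ that equal $i^t$ at the even and at the odd integers $t\in[j,3j]$, respectively. The function

$$P(x)=\tfrac12(p_0+p_1)(|x|)+\tfrac12(-1)^{|x|}(p_0-p_1)(|x|)$$

involves only characters of weight at most $j$ or at least $3j$. It agrees with $F$ when $j\le|x|\le3j$. Since $\sum_{l\le j}\binom nl\le N^H$, we get $F\in\Sigma_m(\mathcal D)$ with $m\le4N^H$.

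By Lemma 1.2, $|F|_{\mathcal K_{q'}^{\tau(\alpha)}}\ge cN^\gamma$ for every $\gamma<\alpha$. Taking $\gamma>rH$ contradicts (4). □

## 3. QUADRATIC PHASES ON LATTICES

A lattice $\Gamma=B\mathbb Z^k\subset\mathbb R^k$ is **even** if $|\gamma|^2\in2\mathbb Z$ for all $\gamma\in\Gamma$. It is then contained in its dual $\Gamma^*$, and the group $\Gamma^*/\Gamma$ has order $N=(\det B)^2$. The function $e^{i\pi|y|^2}$ is well defined on this group.

**THEOREM 3.1.** *There are absolute constants $c_0\in(0,1)$ and $R_0$ with the following property. Let $R\ge R_0$, and let $\Gamma=B\mathbb Z^k$ be an even lattice such that the singular values of $B$ lie in $[R/2,2R]$. Then there are a set $S\subset\Gamma^*/\Gamma$ and a trigonometric polynomial*

$$P(y)=\sum_{\nu\in T}c_\nu e(\langle\nu,y\rangle),\qquad T\subset\Gamma^*,$$

*such that $|S|\le2Ne^{-c_0k}$, $|T|\le Ne^{-k}$, $\sup_{\mathbb R^k}|P|\le e^{R^2k}$, and*

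$$\big|e^{i\pi|y|^2}-P(y)\big|\le e^{-c_0R^2k},\qquad y\in(\Gamma^*/\Gamma)\setminus S.$$

### 3.1. Two band-limited functions

For $\zeta\in\mathbb C^n$, write $\zeta\cdot\zeta=\sum\zeta_j^2$. We have

$$2\big(\operatorname{Im}\sqrt{\zeta\cdot\zeta}\big)^2=|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\le2|\operatorname{Im}\zeta|^2.\tag{6}$$

The first lemma reproduces a chirp on a shell of radius $\rho$. The local frequency there is at least $\rho$, but the bandwidth $3b$ may be much smaller.

**LEMMA 3.1.** *Let $b\ge1$ and $\rho\ge0$. There is a function $\Psi$ on $\mathbb R^k$, with spectrum in the ball of radius $3b$, such that*

*(a) $|\Psi(y)-e^{i\pi|y|^2}|\le6e^{-b^2}$ when $\rho^2\le|y|^2\le\rho^2+b^2$;*

*(b) $|\Psi(y)|\le3$ when $|y|\ge\rho$;*

*(c) $|\Psi(y)|\le5be^{6\pi b\rho}$ everywhere.*

*Proof.* Consider the even function of one variable

$$h_0(t)=e^{i\pi t^2}\int_{-2b}^{2b}e^{-\pi(t-u)^2}\,du.$$

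It satisfies $|h_0|\le1$, and $|h_0(t)-e^{i\pi t^2}|\le e^{-\pi b^2}$ for $|t|\le b$. The Fourier transform of $t\mapsto e^{i\pi t^2-\pi(t-u)^2}$ has modulus $2^{-1/4}e^{-\pi(\xi-u)^2/2}$. Hence

$$\int|\hat h_0|\le5b,\qquad\int_{|\xi|>3b}|\hat h_0|\le5be^{-\pi b^2/2}.$$

Define

$$\Psi(y)=e^{i\pi\rho^2}\int_{-3b}^{3b}\hat h_0(\xi)\cos\Big(2\pi\xi\sqrt{y\cdot y-\rho^2}\Big)\,d\xi.$$

This is an entire function of $y\in\mathbb C^k$. By (6), applied to $\zeta=(y,i\rho)$, it is bounded by $5be^{6\pi b(\rho+|\operatorname{Im}y|)}$. This gives (c), and the Paley–Wiener–Schwartz theorem gives the claim about the spectrum.

For real $y$ with $|y|\ge\rho$, the number $t=(|y|^2-\rho^2)^{1/2}$ is real, so

$$|\Psi(y)-e^{i\pi\rho^2}h_0(t)|\le5be^{-\pi b^2/2}.$$

Both (a) and (b) follow. □

**LEMMA 3.2.** *Let $a>0$, and let $J\ge k$ be an integer. There is a bounded continuous probability density $\psi$ on $\mathbb R^k$, with spectrum in the ball of radius $2J/a$, such that $\int_{|y|>a}\psi\le4^{-J}$.*

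*Proof.* Normalize the function

$$\psi_0(y)=\Big(\frac{\sin(2\pi|y|/a)}{2\pi|y|/a}\Big)^{2J}.$$

Its spectrum is as claimed, by (6) and the Paley–Wiener–Schwartz theorem. If $\omega_k$ is the volume of the unit ball, then

$$\int_{|y|>a}\psi_0\le\omega_ka^k(2\pi)^{-2J},\qquad\int_{|y|\le a/2\pi}\psi_0\ge\omega_k(a/2\pi)^k(\sin1)^{2J}.$$

The ratio is at most $(2\pi\sin^21)^{-J}\le4^{-J}$. □

### 3.2. Proof of Theorem 3.1

Put $\eta=1/300$, $c_0=\eta^4/32$ and $\ell=R\sqrt k$. The constant $R_0$ is taken large in terms of $\eta$.

*The exceptional set.* Let $d(y)=\operatorname{dist}(y,\Gamma)$, so that $d\le\ell$. Let $\mu$ be the mean of $d$ on the torus $\mathbb R^k/\Gamma$, and set

$$S=\{y\in\Gamma^*/\Gamma:\ |d(y)-\mu|>\eta^2\ell\}.$$

The function $z\mapsto d(Bz)$ is $2R$-Lipschitz. The uniform measure on $[0,1]^k$ is a 1-Lipschitz image of the standard Gaussian measure. By Gaussian concentration [Led01], the set where $|d-\mu|>\eta^2\ell/2$ therefore has normalized measure at most $2e^{-c_0k}$ in the torus.

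The cell $U=(B^T)^{-1}[-\frac12,\frac12)^k$ of $\Gamma^*$ lies in the ball of radius $\sqrt k/R\le\eta^2\ell/2$. The sets $y+U$, $y\in\Gamma^*/\Gamma$, tile the torus, and each has normalized measure $1/N$. Those with $y\in S$ lie in the set just estimated. Hence $|S|\le2Ne^{-c_0k}$.

*The polynomial.* Set

$$\rho=\max(\mu-\eta^2\ell,0),\qquad r=\mu+3\eta^2\ell,\qquad b=3\eta\ell.$$

Since $r-\rho\le4\eta^2\ell$ and $r+\rho\le9\ell/4$, we have $r^2\le\rho^2+b^2$.

Take $\Psi$ from Lemma 3.1. Take $\psi$ from Lemma 3.2 with $a=\eta^2\ell$ and $J=\lfloor\eta^3\ell^2/2\rfloor\ge k$, so that its spectrum lies in the ball of radius $\eta\ell$. Let $V$ be the Voronoi cell of $\Gamma$, with its boundary adjusted to make it a fundamental domain. Put $\chi=\mathbf 1_V*\psi$ and

$$P(y)=\sum_{\gamma\in\Gamma}\chi(y+\gamma)\Psi(y+\gamma).$$

The translates of $\chi$ form a continuous nonnegative partition of unity. By Dini's theorem the series converges locally uniformly. Thus $P$ is continuous and $\Gamma$-periodic, and Lemma 3.1(c) gives $|P|\le\sup|\Psi|\le e^{\ell^2}$.

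The integrable function $\chi\Psi$ has spectrum in the ball of radius $10\eta\ell$. Therefore $P$ is a trigonometric polynomial with frequencies in the set $T$ of points of $\Gamma^*$ in that ball. The cells $\nu+U$, $\nu\in T$, are disjoint, have volume $|\det B|^{-1}$, and lie in the ball of radius $11\eta\ell$. Using $\omega_k\le(2\pi e/k)^{k/2}$ and $R^k\le2^k|\det B|$, we find

$$|T|\le|\det B|\,\omega_k(11\eta\ell)^k\le N\big(22\eta\sqrt{2\pi e}\big)^k\le Ne^{-k}.$$

*The error.* Let $y\in\Gamma^*$ represent a class outside $S$. For $u\in\mathbb R^k$, let $y(u)$ be the unique point of $y+\Gamma$ in $u+V$. By the definition of $\chi$,

$$P(y)=\int\psi(u)\Psi(y(u))\,du.$$

For every $u$, we have $e^{i\pi|y(u)|^2}=e^{i\pi|y|^2}$ and $|y(u)|\ge d(y)\ge\rho$. If moreover $|u|\le a$, then

$$|y(u)|\le|u|+d(y-u)\le d(y)+2a\le r.$$

Apply Lemma 3.1(a) for $|u|\le a$, and Lemma 3.1(b) for the other values of $u$. This gives

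$$\big|P(y)-e^{i\pi|y|^2}\big|\le6e^{-b^2}+4\cdot4^{-J}\le e^{-c_0\ell^2}.\qquad□$$

### 3.3. Two cyclic examples

We apply the theorem to lattices for which $\Gamma^*/\Gamma$ is cyclic.

**EXAMPLE 3.1.** Let $R\ge3$ be an odd integer, $v=(1,R,\dots,R^k)$, and $\Gamma=\mathbb Z^{k+1}\cap v^\perp$. Number the coordinates from $0$ to $k$. The vectors $Re_{j-1}-e_j$, $1\le j\le k$, form a basis of $\Gamma$ with singular values in $[R-1,R+1]$. The lattice is even, because $|\gamma|^2\equiv\langle\gamma,v\rangle\pmod 2$ for $\gamma\in\mathbb Z^{k+1}$.

Since $\mathbb Z^{k+1}=\Gamma\oplus\mathbb Ze_0$, the covolume of $\Gamma$ is $|v|$, so

$$N=1+R^2+\dots+R^{2k}.$$

The projection $u=e_0-v/N$ of $e_0$ belongs to $\Gamma^*$ and has order $N$ modulo $\Gamma$. As $|u|^2=1-1/N$,

$$e^{i\pi|nu|^2}=(-1)^ne^{-i\pi n^2/N},\qquad n\in\mathbb Z.$$

For this example we put $z_n=e^{i\pi n^2/N}$.

**EXAMPLE 3.2.** Let $R\ge2$ be an even integer and $Q=R^2$. Let $\Gamma$ have the $k\times k$ Gram matrix with $Q$ on the diagonal, $-1$ next to it, and zeros elsewhere. The lattice is even, and the eigenvalues of the matrix lie in $[Q-2,Q+2]$. Its determinant is $N=D_k$, where

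$$D_0=1,\qquad D_1=Q,\qquad D_j=QD_{j-1}-D_{j-2}.$$

By induction, $D_k^2-QD_kD_{k-1}+D_{k-1}^2=1$. The first dual basis vector $u$ satisfies $|u|^2=\theta:=D_{k-1}/D_k$. This fraction is reduced, so $u$ has order $N$ modulo $\Gamma$. We put

$$z_n=e^{i\pi|nu|^2}=e^{i\pi\theta n^2},$$

and record that

$$0<\theta<1,\qquad\theta^2-Q\theta+1=N^{-2}.\tag{7}$$

**COROLLARY 3.1.** *For every $A\ge1$ there are $\varepsilon\in[c/\log(A+1),1)$ and $M>0$, with $c>0$ absolute, such that the following holds. In each example one can fix $R$ so that, for all $k\ge1$,*

$$z_n=\sum_{j\le N^{1-\varepsilon}}c_je(\xi_jn)+\zeta_n+r_n,\qquad n\in\mathbb Z.\tag{8}$$

*Here $|\xi_j|\le1/2$, $|c_j|\le N^M$, $|\zeta_n|\le N^M$ and $|r_n|\le N^{-A}$. Among any $N$ consecutive integers, at most $2N^{1-\varepsilon}$ have $\zeta_n\ne0$.*

*Proof.* Choose $R\in[C_1A,C_1A+2]$ of the required parity, where $C_1$ is a large absolute constant. Put

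$$\varepsilon=\frac{c_0}{2\log(2C_1A+4)},\qquad M=(C_1A+2)^2.$$

From $(R/2)^{2k}\le N\le(2R)^{2k}$ we obtain

$$e^{-c_0k}\le N^{-\varepsilon},\qquad e^{-c_0R^2k}\le N^{-\varepsilon R^2}\le N^{-A},\qquad1+e^{R^2k}\le N^M.$$

Now evaluate the polynomial of Theorem 3.1 at $y=nu$. Its coefficients are bounded by its supremum. Let $\zeta_n$ be the error when $nu\in S$, and let $r_n$ be the error otherwise. In Example 3.1, also take conjugates and multiply by $(-1)^n$. □

## 4. DIRECT ESTIMATES FOR CHIRPS

In this section $\mathcal D$ is hybrid. Theorem 1.1 follows from Lemma 1.1 and the next proposition.

**PROPOSITION 4.1.** *For every $A\ge1$ there are $\delta\in[c/\log(A+1),1/4]$ and $\tau_0\in(0,1)$, depending only on $A$, with the following property. Let $w,\phi$ be as in Theorem 1.1, $\tau\le\tau_0$ and $\lambda\ge1$. Then there is a function $g$ with*

$$\|we^{i\lambda\phi}-g\|\le C\lambda^{-A},\qquad|g|_{\mathcal K^\tau}^\tau\le C\lambda^{1-2\delta}.$$

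*The constant is uniform over translations. It is also uniform over families in which the interval has bounded length, $w$ and the derivatives of $\phi$ are bounded in $C^\infty$ on it, and $|\phi''|$ is bounded below.*

### 4.1. Two lemmas

The first lemma bounds the cost of an atom of intermediate scale.

**LEMMA 4.1.** *Let $\tau\le1$ and $\lambda^{-1}\le s\le1$, and let $\varphi$ range over a bounded subset of $\mathcal S$. Then $|\varphi_{s,u,\xi}|_{\mathcal K^\tau}^\tau\le C/s$. If $|\xi|=\mathcal O(\lambda)$, then also $|\varphi_{s,u,\xi}|_{\mathcal K^\tau}^\tau\le C\lambda s$.*

*Proof.* Fix $L>1/\tau$. Cutting the Fourier transform with the functions $\beta(\cdot-\xi-j)$ writes $\varphi_{s,u,\xi}$ as a sum of tonals. Up to unimodular factors, their profiles $\psi^j$ satisfy

$$\hat\psi^j(\omega)=s^{1/2}\hat\varphi(s(\omega+j))\beta(\omega).$$

The functions $(1+s|j|)^L\psi^j$ are bounded in $\mathcal S$, and $\sum_j(1+s|j|)^{-L\tau}\le C/s$. This proves the first bound.

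Cutting in time with $\beta(\lambda(x-u)-j)$ gives instead transients of scale $1/\lambda$. Up to unimodular factors, their profiles are

$$(\lambda s)^{-1/2}\varphi\Big(\frac{y+j}{\lambda s}\Big)e(\xi y/\lambda)\beta(y).$$

These stay bounded in $\mathcal S$ after multiplication by $(1+|j|/(\lambda s))^L$. Summing as before proves the second bound. □

The second lemma passes from the integers to the line. Fix $K\in\mathcal S$ such that $\hat K$ is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$.

**LEMMA 4.2.** *With the data of Corollary 3.1 for Example 3.1, we have, uniformly for real $|t|<N/4$,*

$$e^{i\pi t^2/N}=\sum_{j\le N^{1-\varepsilon}}c_j\hat K(\xi_j)e(\xi_jt)+\sum_{|n|\le N/2}\zeta_nK(t-n)+\mathcal O(N^{-A}).$$

*Proof.* Poisson summation gives

$$\sum_nK(t-n)e(\xi n)=\hat K(\xi)e(\xi t),\qquad|\xi|\le1/2.\tag{9}$$

Hence $\sum_nK(t-n)e(\xi(n-t))=1$ for $|\xi|<1/4$. Differentiating in $\xi$ shows that the same sum with an extra factor $(n-t)^l$, $l\ge1$, vanishes. Write

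$$z_n=e^{i\pi t^2/N}\,e\big((n-t)t/N\big)\,e^{i\pi(n-t)^2/N},$$

and expand the last factor by Taylor's formula. For every $L$ we obtain

$$\sum_nz_nK(t-n)=e^{i\pi t^2/N}+\mathcal O(N^{-L}).$$

Insert (8) and use (9). The terms $r_n$ contribute $\mathcal O(N^{-A})$. So do the terms $\zeta_n$ with $|n|>N/2$, because $K$ decreases rapidly. □

### 4.2. Proof of Proposition 4.1

Take $\varepsilon$ and $M$ from Corollary 3.1, with $3A$ in place of $A$. Put $h=\lambda^{-1/3}$, and cut $we^{i\lambda\phi}$ into $\mathcal O(\lambda^{1/3})$ pieces with the functions $\beta(x/h-l)$.

Expand $\phi$ to second order at a point $x_l$ of the support of the $l$th piece. That piece takes the form

$$W_l\Big(\frac{x-x_l}h\Big)\,e(\omega_lx)\,e^{i\pi a_l(x-x_l)^2},$$

where

$$\omega_l=\frac{\lambda\phi'(x_l)}{2\pi},\qquad a_l=\frac{\lambda\phi''(x_l)}{2\pi}.$$

The profiles $W_l$ are supported in $[-2,2]$. They are bounded in $\mathcal S$ because $\lambda h^3=1$. Moreover, $|\omega_l|\le C\lambda$ and $|a_l|\asymp\lambda$.

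Let $N$ be the smallest of the integers in Example 3.1 that exceeds $64h^2\max_l|a_l|$. Consecutive values of $N$ have bounded ratio, so $N\asymp\lambda^{1/3}$. On the support of the $l$th piece, the variable

$$t=\sqrt{|a_l|N}\,(x-x_l)$$

satisfies $|t|<N/4$, and $|a_l|(x-x_l)^2=t^2/N$. We substitute the expansion of Lemma 4.2, or its conjugate if $a_l<0$.

Let $g$ be the sum of the main terms over all pieces. The supports have bounded overlap, so

$$\|we^{i\lambda\phi}-g\|\le CN^{-3A}\le C\lambda^{-A}.$$

Each piece contributes $\mathcal O(N^{1-\varepsilon})$ terms to $g$. Every term is a coefficient of size $\mathcal O(N^M)$ times a function $\varphi_{s,u,\xi}$, with $\varphi$ in a fixed bounded subset of $\mathcal S$. There are two kinds of terms.

- The exponentials give $s=\lambda^{-1/3}$. The first bound of Lemma 4.1 is then $C\lambda^{1/3}$.
- The translates of $K$ give $s=\lambda^{-2/3}$ and $\xi=\omega_l$. The second bound of Lemma 4.1 is then also $C\lambda^{1/3}$.

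Consequently,

$$|g|_{\mathcal K^\tau}^\tau\le C\lambda^{1/3}\,N^{1-\varepsilon+M\tau}\,\lambda^{1/3}\le C\lambda^{1-(\varepsilon-M\tau)/3}.$$

The proposition follows with $\tau_0=\varepsilon/(2M)$ and $\delta=\varepsilon/12$. All constants used have the stated uniformity. □

## 5. FAILURE OF THE INVERSE ESTIMATES

To apply Lemma 1.2 we need functions that are almost orthogonal to every atom. The following lemma reduces this to integrals over intervals.

**LEMMA 5.1.** *Let $w\in C^1$ be supported in an interval $I_0$ of length at most $2$, and let $Z$ be bounded. Fix $s>0$ and $\xi\in\mathbb R$. Suppose that*

$$\Big|\int_IZ(x)e(-\xi x)\,dx\Big|\le\epsilon\sqrt s$$

*for all intervals $I\subset I_0$ of length at most $s$. Then $|\langle wZ,\varphi_{s,u,\xi}\rangle|\le C\epsilon$ whenever $\varphi$ satisfies (5). The constant depends only on $\|w\|_{C^1}$ and on the constant in (5).*

*Proof.* On $I_0\cap[u+js,u+(j+1)s]$, both the supremum and the total variation of $w(x)\overline{\varphi((x-u)/s)}$ are at most $C(1+|j|)^{-2}$. Integrate by parts on each of these intervals, and sum over $j$. □

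### 5.1. A function that is flat at all scales

An ordinary chirp correlates well with atoms of intermediate scale. We use instead the sequence of Example 3.2, which is of the type studied by Hardy and Littlewood [HL14].

Fix $R$ as in Corollary 3.1 with $A=1$. Choose $w\in C_c^\infty(0,1)$ and $\beta_0\in C_c^\infty(-\frac12,\frac12)$, both of $L^2$ norm one. For $N=D_k$, put

$$F_N(x)=w(x)\sum_{n\in\mathbb Z}e^{i\pi\theta n^2}\beta_0(Nx-n).$$

The bumps have disjoint supports, so $\|F_N\|\to1$ as $k\to\infty$.

**PROPOSITION 5.1.** *(a) For every time-frequency dictionary $\mathcal G$,*

$$\sup_{g\in\mathcal G}|\langle F_N,g\rangle|\le C\Big(\frac{\log N}N\Big)^{1/2}.$$

*(b) There are absolute constants $\delta\in(0,1/4]$ and $\tau_0\in(0,\delta/2]$, and functions $G_N$ with $\|F_N-G_N\|\le C/N$, such that*

$$|G_N|_{\mathcal K^\tau(\mathcal D)}^\tau\le CN^{1-2\delta}$$

*for every hybrid dictionary $\mathcal D$ and every $\tau\le\tau_0$.*

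*Proof.* (a) Let $1\le h\le N/2$ be an integer, and let $p$ be the integer nearest to $h\theta$. The integer $p^2-Qph+h^2$ is nonzero, since $Q^2-4$ is not a square. By (7), it equals

$$h^2N^{-2}+(p-h\theta)(p+h\theta-Qh).$$

As $|p+h\theta-Qh|\le Qh$, it follows that

$$\operatorname{dist}(h\theta,\mathbb Z)\ge\frac1{2Qh}.$$

Thus, for $L\le N/2$, the points $h\theta$ with $0\le h<L$ are $(2QL)^{-1}$-separated modulo one. Squaring a sum over $L$ consecutive integers gives, for every real $\xi$,

$$\Big|\sum_ne^{i\pi\theta n^2}e(-\xi n)\Big|^2\le L+\sum_{h=1}^{L-1}\frac1{\operatorname{dist}(h\theta,\mathbb Z)}\le CL\log N.$$

By splitting the sum, the final bound extends to $L\le N$.

Now let $Z$ be the series in the definition of $F_N$, and let $I\subset[0,1]$ be an interval. At most $N|I|$ of the cells $[(n-\frac12)/N,(n+\frac12)/N]$ are contained in $I$. Their contribution to $\int_IZ(x)e(-\xi x)\,dx$ is

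$$N^{-1}\hat\beta_0(\xi/N)\sum_ne^{i\pi\theta n^2}e(-\xi n/N).$$

The at most two incomplete cells contribute at most $C\min(|I|,1/N)$. The integral is therefore bounded by $C(|I|\log N/N)^{1/2}$. Lemma 5.1 now applies for all $s$ and $\xi$.

(b) Define $G_N$ as $F_N$, with $z_n-r_n$ from (8) in place of $z_n=e^{i\pi\theta n^2}$. Then $\|F_N-G_N\|\le C/N$.

Each function $w(x)\beta_0(Nx-n)$ is a transient with profile in a fixed bounded subset of $\mathcal S$. For $|\xi|\le1/2$, Poisson summation gives

$$w(x)\sum_ne(\xi n)\beta_0(Nx-n)=\sum_{l\in\mathbb Z}\hat\beta_0(\xi+l)\,w(x)e\big(N(\xi+l)x\big).$$

This is a series of tonals with rapidly decreasing coefficients, so it is bounded in $\mathcal K^\tau(\mathcal D)$. Summing the terms of (8), we obtain

$$|G_N|^\tau_{\mathcal K^\tau}\le CN^{1-\varepsilon+M\tau}.$$

Take $\delta=\varepsilon/4$ and $\tau_0=\min(\varepsilon/(2M),\delta/2)$. □

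### 5.2. Proof of Theorem 1.2

Let $\delta$ and $\tau_0$ be as in Proposition 5.1, and fix $1<\kappa<1/(1-\delta)$. By Lemma 1.1, there are $\Pi_N\in\Sigma_m(\mathcal D)$, with $m=\lceil N^{1-\delta}\rceil$, such that $\|F_N-\Pi_N\|\le C/N$. For large $N$ we have

$$\|\Pi_N\|\le2,\quad\|G_N\|\le2,\quad|\langle\Pi_N,F_N\rangle|\ge\tfrac12,\quad|\langle G_N,F_N\rangle|\ge\tfrac12.$$

(i) Lemma 1.2 and Proposition 5.1(a) give

$$|\Pi_N|_{\mathcal K^1(\mathcal G)}\ge c(N/\log N)^{1/2}.$$

If the inclusion held, (4) would bound the left side by $CN^{(1-\delta)\kappa/2}$. This is impossible for large $N$.

(ii) Choose $\gamma$ with $(1-\delta)\kappa\alpha<\gamma<\alpha$. Lemma 1.2 gives

$$|\Pi_N|_{\mathcal K^{\tau(\alpha)}_{q'}}\ge c(N/\log N)^\gamma.$$

This contradicts (4) with $r=\kappa\alpha$.

(iii) Define $\alpha_0$ by $\tau(\alpha_0)=\tau_0$. Let $\alpha\ge\alpha_0$ and $\tau=\tau(\alpha)$. Since $\tau\le2\delta$,

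$$|G_N|_{\mathcal K^\tau}\le CN^{(1-2\delta)/\tau}\le CN^{(1-\delta)\alpha}.$$

The quasinorm of $G_N$ in the interpolation space is therefore at most

$$C\|G_N\|^{1-\gamma/\alpha}|G_N|_{\mathcal K^\tau}^{\gamma/\alpha}\le CN^{(1-\delta)\gamma}.$$

By Lemma 1.2, its quasinorm in $\mathcal K_{q'}^{\tau(\gamma)}$ is at least $c(N/\log N)^{\gamma'}$ for every $\gamma'<\gamma$. Taking $\gamma'>(1-\delta)\gamma$ excludes the embedding. □

### 5.3. An explicit function

We first check that ordinary chirps are flat with respect to the two bases.

**LEMMA 5.2.** *Let $w,\phi$ be as in Theorem 1.1, and suppose that $\phi'$ has no zero on the interval either. For the bases of Example 1.1,*

$$|\langle we^{i\lambda\phi},g\rangle|\le C\lambda^{-1/2},\qquad g\in\mathcal B_1\cup\mathcal B_2.$$

*The constant is uniform over the families of Proposition 4.1 in which $|\phi'|$ is bounded below.*

*Proof.* By a partition of unity, we may assume that the interval has length at most $2$. On its subintervals $I$, van der Corput's lemma gives

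$$\Big|\int_Ie^{i\lambda\phi}\,dx\Big|\le C\min(|I|,\lambda^{-1})\le C\sqrt{|I|/\lambda},$$

and, for every $\xi$,

$$\Big|\int_Ie^{i\lambda\phi}e(-\xi x)\,dx\Big|\le C\lambda^{-1/2}.$$

Apply Lemma 5.1 with $\xi=0$ for $\mathcal B_1$, and with $s=1$ for $\mathcal B_2$. □

*Remark 5.1.* In this situation, suppose $w\ne0$ and $\|we^{i\lambda\phi}-\sum_{k\le m}c_kg_k\|\le\|w\|/2$. Pairing with the chirp gives $\sum|c_k|\ge c\sqrt\lambda$, and hence

$$m\sum|c_k|^2\ge c\lambda.$$

In particular, each basis on its own needs at least $c\lambda$ terms.

*Proof of Theorem 1.3.* Put $\lambda_j=e^{|j|}$ for $j\in\mathbb Z$. After translation by $j$, the piece $\beta(x-j)f_a(x)$ becomes

$$\lambda_j^{-a}w_j(y)\cos(\lambda_j\phi_j(y)),\qquad\phi_j(y)=e^{-|j|}\cosh(y+j).$$

The functions $w_j$ and $\phi_j$ are bounded in $C^\infty[-1,1]$, and $\phi_j''\ge1/(2e)$ there. For $|j|\ge2$, the derivatives $|\phi_j'|$ are also uniformly bounded below.

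Take $\delta$ and $\tau_0$ from Proposition 4.1 with $A=1$, and fix $\tau\le\min(\tau_0,\delta/2)$. Given $\Lambda\ge1$, we treat the pieces in three groups.

- Discard those with $\lambda_j>\Lambda$. The total error is at most $C\Lambda^{-a}$.
- Approximate those with $\Lambda^{1/2}<\lambda_j\le\Lambda$ by Proposition 4.1. The total error is at most $C\Lambda^{-1/2}$, and the contribution to $|\cdot|^\tau_{\mathcal K^\tau}$ is at most $C\Lambda^{1-2\delta}$.
- Keep the others exactly. Cutting with $\beta(\lambda_jx-n)$ writes each as a sum of $\mathcal O(\lambda_j)$ transients with bounded profiles. They contribute at most $C\Lambda^{1/2}\le C\Lambda^{1-2\delta}$.

Lemma 1.1 now gives $\sigma_m(f_a,\mathcal B_1\cup\mathcal B_2)\le C\Lambda^{-a}$ for $m\ge\Lambda^{1-\delta}$. This is the first claim, with $\kappa=1/(1-\delta)$.

For the second claim, test against $h_j(x)=\beta(x-j)e^{i\cosh x}$. For large $j$, integration by parts in the oscillating term gives

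$$|\langle f_a,h_j\rangle|=\frac12\Big|\int\beta(x-j)(\cosh x)^{-a}\big(1+e^{-2i\cosh x}\big)\,dx\Big|\ge c\lambda_j^{-a}.$$

Suppose that $f_a\in\mathcal K_\infty^{\tau(\alpha)}(\mathcal B_1\cup\mathcal B_2)$ for some $\alpha>a$. Choose $a<\gamma<\min(\alpha,1/2)$. Lemmas 1.2 and 5.2 give $|\langle f_a,h_j\rangle|\le C\lambda_j^{-\gamma}$, a contradiction. We conclude by (3). □

## 6. CONCLUSION

For the union of smooth wavelets and a smooth local Fourier basis, the Jackson embedding does not describe the approximation class at rates up to $1/2$. Some functions are approximated faster by a power than any splitting between the two bases allows, and elementary chirps are among them. Since sparsity in $\ell^\tau$ with $1\le\tau<2$ does not account for this gain, a characterization of the approximation classes must take large cancelling coefficients into account.

The results have two limitations. First, we do not determine the optimal factor $\kappa$, and the value produced by our proof for sinusoids is extremely close to one. For the Haar and Walsh systems, Proposition 2.1 and [GN06] place the optimal factor between $1.23$ and $2$.

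Second, Theorem 1.2(ii) shows that the Jackson embedding is strict for $0<\alpha\le\kappa/2$, but it does not decide this for large $\alpha$. The direct estimate of Theorem 1.1 holds at every polynomial precision. What is missing is a lower bound for $|\cdot|_{\mathcal K^\tau}$ at small $\tau$, where the duality argument of Lemma 1.2 is no longer sufficient.

## APPENDIX

### A.1. THE CLASSICAL DICTIONARIES ARE HYBRID

Condition (5) is immediate in Examples 1.1 and 1.2, since a sine or cosine is a sum of two exponentials. To check the hybrid property, let $\varphi$ range over a bounded subset of $\mathcal S$, and let $L$ be arbitrary.

For a Meyer wavelet $\psi_{j,n}$, the usual decay and vanishing moment estimates [Mey92] give

$$|\langle\varphi_{s,u,0},\psi_{j,n}\rangle|\le C\begin{cases}(2^js)^{1/2}(1+|n-2^ju|)^{-L},&2^js\le1,\\[2pt](2^js)^{-L}(1+|2^{-j}n-u|/s)^{-L},&2^js>1.\end{cases}$$

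The first bound, with $j=0$, also holds for the scaling functions. If $L>1/\tau$, the sum of the $\tau$th powers is bounded independently of $s\le1$ and $u$.

Let $g$ be a local Fourier atom centered at $u'$, with frequencies $\pm\xi'$. Integration by parts gives

$$|\langle\varphi_{1,u,\xi},g\rangle|\le C(1+|u-u'|)^{-L}\big(1+\big||\xi|-|\xi'|\big|\big)^{-L}.$$

Each unit square contains a bounded number of the points $(u',\xi')$, so these coefficients are bounded in $\ell^\tau$. This settles Example 1.1.

The same estimate holds for the coefficients of a tonal against a dual Gabor frame with window in $\mathcal S$. A transient is a dyadic dilate of a tonal, with profiles still in a bounded subset of $\mathcal S$. This settles Example 1.2.
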